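\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Nmin}{N_{\min}}

\begin{document}

\title{\LARGE Koopman Linearization of Parameterized Stable Systems\\
Across Resonances: Existence and Sharp Dimension Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A global Koopman linearization represents a nonlinear system by a linear one on its whole state space.
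We study it for a $d$-parameter family of $C^k$ systems in $\RR^n$ that share a compact positively invariant state space and a globally exponentially stable equilibrium point.
Katayama, Mauroy, and Susuki obtained a linearization that is continuous in the parameter, assuming a spectral spread condition and nonresonance at every parameter value.
We keep the first condition, which is void for $k=\infty$, and remove the second.
Let $R$ be the supremum, over the parameter, of the number of resonant monomials.
If $R$ is finite, which is automatic for finite $k$, the family has a $C^k$ linearizing embedding of dimension at most $n+R+d-1$ that is continuous on the entire parameter set.
The dimension is $n$ if $R=0$.
For every $d$, some family attains the bound.
For generic smooth families, we prove that the dimension cannot be less than $n+R$.
For $d=1$, $n\geq2$, and finite $k\geq3$, the worst-case dimension is exactly $n+\binom{n+k-3}{k-1}$.
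\end{abstract}

%%%%%
\section{Introduction}
\label{sec:1}
The Koopman operator describes a nonlinear system through the linear evolution of functions of its state \cite{book}.
When finitely many such functions span an invariant subspace and determine the state, the system has an exact finite-dimensional linear model.
Extended Dynamic Mode Decomposition \cite{edmd} seeks such a model from data, and its parametric variants \cite{guo} seek one for a whole family of systems.
For a family, one needs to know whether an exact model can vary continuously with the parameter, and how large it must be.

For a globally exponentially stable equilibrium point (GES EP), the answer depends on the eigenvalues of the Jacobian.
Sternberg's local linearization \cite{sternberg} extends to the basin of attraction \cite{lan}, and Kvalheim and Revzen \cite{kr} proved existence and uniqueness in the class $C^k$ under nonresonance and spectral spread conditions.
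Katayama, Mauroy, and Susuki \cite[Theorem~4]{kms} showed that the linearizing diffeomorphism is continuous in a parameter when both conditions hold at all parameter values.
For families, nonresonance is a strong requirement.
For instance, if the ratio of two real eigenvalues passes through an integer greater than one, the resonance persists under all small perturbations of the family.

The purpose of this paper is to remove that requirement and to determine the cost in dimension.
We consider $\dot x=F^u(x)$ on a compact positively invariant set in $\RR^n$, with $u$ in an open subset of $\RR^d$, a GES EP at the origin, and the $k$-spectral spread condition.
Let $R$ be the supremum over $u$ of the number of resonant monomials.
Our results are the following.
\begin{itemize}[leftmargin=*]
\item If $R<\infty$, there is a $C^k$ linearizing embedding of dimension at most $n+R+d-1$, continuous on the whole parameter set, and smooth in $u$ if the family is smooth (Theorem~\ref{thm:main}).
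The bound does not depend on how many resonances the family crosses.
For $R=0$ the dimension is $n$, which recovers \cite[Theorem~4]{kms}.
\item For finite $k$, $R$ is always finite. If $n\geq2$ and $k\geq3$, its largest possible value is $\binom{n+k-3}{k-1}$, and this gives the exact worst-case dimension for $d=1$ (Theorem~\ref{thm:count}).
\item For generic smooth families, every such embedding has dimension at least $n+R$.
This is the exact minimum if $d=1$, or if $d=2$ and $R\neq1$ (Theorem~\ref{thm:generic}).
\end{itemize}
Examples show that the term $d-1$ cannot be lowered in general, that the spread inequality cannot be made nonstrict, and that smooth dependence on $u$ cannot be improved to analytic dependence.

After the preliminaries below, Section~\ref{sec:2} describes the Koopman generator on Taylor coefficients.
Section~\ref{sec:3} constructs the linearization, and Section~\ref{sec:4} bounds its dimension from below.
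Section~\ref{sec:5} gives the examples and Section~\ref{sec:6} concludes.
The longer proofs are in the Appendix.

\subsection{Preliminary}
\subsubsection*{Notations}
For $m\in\mathbb{N}_{\geq0}^n$ and $\lambda\in\CC^n$, we write $|m|=\sum m_i$, $m\cdot\lambda=\sum m_i\lambda_i$, and $x^m=\prod x_i^{m_i}$.
The coefficient of $y^m$ in a polynomial $g$ is $[y^m]g$.
The spectrum of a matrix is $\sigma(\cdot)$.
For subsets of $\RR^d$, $\dim$ is the covering dimension.
Partitions of unity are smooth and locally finite.

\subsubsection*{Linear Operators}
If a contour $\gamma$ avoids the spectrum of a matrix $C$, the Riesz projection
\begin{equation}
\label{eq:riesz}
P=\frac1{2\pi\ii}\int_\gamma(\zeta I-C)^{-1}d\zeta
\end{equation}
projects onto the generalized eigenspaces of the enclosed eigenvalues \cite{kato}.
It is analytic in $C$, and it is real when $C$ is real and the enclosed eigenvalues are closed under conjugation.

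\subsubsection*{Topological Facts}
We use three standard results.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item A real vector bundle of rank $\rho$ over an open subset of $\RR^d$ has an injective bundle map into the trivial bundle of rank $\rho+d-1$.
Indeed, the base has the homotopy type of a complex of dimension at most $d-1$ \cite{phillips}, and the space of injective linear maps $\RR^\rho\to\RR^{\rho+d-1}$ is $(d-2)$-connected \cite{ms}.
By approximation, the map can be taken as smooth as the bundle.
\item A continuous map from a compact set of dimension at most $e$ to a Euclidean space is a uniform limit of continuous maps whose images lie in finitely many affine subspaces of dimension at most $e$ \cite{hw}.
\item For a semialgebraic subset of a Euclidean space, the space has a finite Whitney stratification in which the subset is a union of strata.
If a smooth map is proper on a closed Whitney stratified set and submersive on each stratum, then it is locally trivial on that set by stratum-preserving homeomorphisms (Thom's first isotopy lemma) \cite{gm,mather}.
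\end{enumerate}

%%%%%
\section{Carleman Matrix of the Koopman Generator}
\label{sec:2}
Fix $k\in\{2,3,\ldots,\infty\}$.
Let $\XX\subset\RR^n$ be the closure of a bounded open set, and let $F$ be a $C^k$ vector field near $\XX$.
Suppose that $\XX$ is positively invariant under the flow $S_t$ and that $0\in\operatorname{int}\XX$ is a GES EP on $\XX$.
The Koopman operators $f\mapsto f\circ S_t$ have the generator $L_Ff=\D_xf\cdot F$.

Let $\lambda=(\lambda_1,\ldots,\lambda_n)$ list the eigenvalues of $J=\D_xF(0)$ with multiplicity.
We order them so that the rates $\mu_i=-\re\lambda_i$ satisfy $0<\mu_1\leq\cdots\leq\mu_n$.

\begin{definition}
The \emph{$k$-spectral spread condition} is $\mu_n<k\mu_1$; it always holds for $k=\infty$.
A multi-index $m$, or the monomial it labels, is \emph{resonant} if $|m|\geq2$ and $m\cdot\lambda\in\sigma(J)$.
\end{definition}

For finite $\kappa\leq k$, let $W_\kappa$ be the real Euclidean space with orthonormal basis $e_\alpha$, $1\leq|\alpha|\leq\kappa$, and put $Z_\kappa(x)=\sum x^\alpha e_\alpha\in W_\kappa$.
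Set $W=W_k$, where $W_\infty=\bigcup_\kappa W_\kappa$.
Separating the indices with $|\alpha|=1$ gives $W_\kappa=\RR^n\oplus W'_\kappa$ and $W=\RR^n\oplus W'$.

The \emph{Carleman matrix} $C$ \cite{carleman} has as its entry $C_{\alpha\beta}$ the Taylor coefficient of $x^\beta$ in $L_Fx^\alpha$.
Since $C_{\alpha\beta}=0$ for $|\beta|<|\alpha|$, it preserves each $W_\kappa$, and
\begin{equation}
\label{eq:carleman}
L_FZ_\kappa=CZ_\kappa+o(|x|^\kappa),\qquad
C=\begin{pmatrix}J&B\\0&H\end{pmatrix}.
\end{equation}
The diagonal block of degree $j$ has the eigenvalues $m\cdot\lambda$, $|m|=j$.
We define the \emph{resonant subspace} $E\subset W'$ as the real part of the sum of the generalized eigenspaces of $H$ for eigenvalues in $\sigma(J)$.
Its dimension is the number of resonant multi-indices.

The following observation is the globalization argument of \cite{lan,kr}.

\begin{lemma}
\label{lem:embed}
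If $\Psi:\XX\to\RR^N$ is $C^1$, $L_F\Psi=A\Psi$ for a matrix $A$, and $\D_x\Psi(0)$ is injective, then $\Psi$ is an embedding.
\end{lemma}
\begin{proof}
The map $\Psi$ is an injective immersion on a ball around $0$, and this ball contains $S_t(\XX)$ for large $t$.
Hence $\Psi=\ee^{-tA}\Psi\circ S_t$ is an injective immersion of the compact set $\XX$.
\end{proof}

%%%%%
\section{Koopman Operators for Parameterized Systems with Resonances}
\label{sec:3}

\subsection{Parameterized Systems and Their Linearizations}
Let $\UU\subset\RR^d$ be open, $d\geq1$, and consider
\begin{equation}
\label{eq:sys}
\dot x=F^u(x),\qquad x\in\XX,\quad u\in\UU,
\end{equation}
with $F^u$ defined on a fixed neighborhood of $\XX$.
The objects of Section~\ref{sec:2} now carry a superscript $u$.
An index $s\in\{0,1,\ldots,\infty\}$ measures regularity in $u$.

\begin{assumption}
\label{as:1}
The set $\XX$ is the closure of a bounded open set and is positively invariant for every $u$.
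\end{assumption}
\begin{assumption}
\label{as:2}
The partial derivatives $\D_u^j\D_x^iF^u(x)$ with $j\leq s$ and $i+j\leq k+s$ exist and are continuous in $(x,u)$.
\end{assumption}
\begin{assumption}
\label{as:3}
For every $u$, the point $0\in\operatorname{int}\XX$ is a GES EP on $\XX$.
\end{assumption}
\begin{assumption}
\label{as:4}
For every $u$, the matrix $J^u$ satisfies the $k$-spectral spread condition.
\end{assumption}

For $s=0$ these are the hypotheses of \cite[Theorem~4]{kms} with nonresonance deleted.\footnote{In \cite{kms}, continuity in $u$ is worded for each fixed $x$. We read it as joint continuity. Up to order $k-1$, the conclusion of that theorem forces this reading, since its diffeomorphism $\psi^u$ satisfies $F^u=(\D_x\psi^u)^{-1}J^u\psi^u$. The case $k=1$ is omitted because the $1$-spectral spread condition never holds.}
We call a map of $(x,u)$ \emph{of class $C^{k,s}$} if its derivatives $\D_u^j\D_x^i$ with $i\leq k$ and $j\leq s$ are jointly continuous.

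\begin{definition}
\label{def:lin}
A \emph{linearization of dimension $N$} of \eqref{eq:sys} consists of $C^k$ embeddings $\Psi^u:\XX\to\RR^N$ and real matrices $A^u$ such that
\begin{equation}
\label{eq:lin}
L_F^u\Psi^u=A^u\Psi^u\qquad(u\in\UU),
\end{equation}
where $\Psi$ is of class $C^{k,0}$ and $A^u$ is continuous.
The least such $N$ is denoted by $\Nmin$, with $\Nmin=\infty$ if there is none.
\end{definition}

Thus $z=\Psi^u(x)$ obeys $\dot z=A^uz$ for constant $u$.
The continuity required of $\Psi^u$ is continuity in the $C^k(\XX)$ topology, as in \cite{kms}.
We put
\begin{gather*}
R(u)=\dim E^u,\qquad R=\sup_{u\in\UU}R(u),\\
\UU_\rho=\{u\in\UU:R(u)\geq\rho\}.
\end{gather*}

\subsection{Parameter-Dependence of Resonant Subspaces}
Near a resonance, an individual Koopman eigenfunction can diverge.
We therefore apply the contour integrals used in \cite{kms} to all colliding eigenvalues together.

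\begin{proposition}
\label{prop:local}
Under Assumptions~\ref{as:1}--\ref{as:4}, each $v\in\UU$ has an open neighborhood $\VV_v$ and subspaces $E_v^u\subset W'$, $u\in\VV_v$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The spaces $E_v^u$ lie in a fixed $W'_\kappa$ with $\kappa<k$ and have a $C^s$ frame of $R(v)$ vectors.
They are $H^u$-invariant, $E_v^u\supset E^u$, and $E_v^v=E^v$.
\item If $w\in\VV_v$, then $E_w^u\subset E_v^u$ for all $u$ near $w$.
\item There are maps $\Phi_v^u:\XX\to\RR^n\oplus E_v^u$ of class $C^{k,s}$ such that $L_F^u\Phi_v^u=C^u\Phi_v^u$, $\Phi_v^u(0)=0$, and $\D_x\Phi_v^u(0)$ is the inclusion of $\RR^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

By (a), each $\UU_\rho$ is closed in $\UU$.
Expressing $\Phi_v^u$ in the frame and using Lemma~\ref{lem:embed}, we get a linearization of dimension $n+R(v)$ over $\VV_v$.
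We also get a first global statement.

\begin{corollary}
\label{cor:carleman}
Under Assumptions~\ref{as:1}--\ref{as:4} with $k<\infty$, there is a linearization of class $C^{k,s}$ and dimension $\binom{n+k-1}{n}-1$ whose matrix is the truncated Carleman matrix $C^u|_{W_{k-1}}$.
\end{corollary}
\begin{proof}
Average the maps $\Phi_v^u$ with a partition of unity in $u$, and apply Lemma~\ref{lem:embed}.
\end{proof}

\subsection{Global Linearization Result}
Corollary~\ref{cor:carleman} uses a coordinate for every monomial of degree below $k$, so it gives nothing for $k=\infty$.
Our main theorem counts only the monomials that are resonant at the same parameter value.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{as:1}--\ref{as:4} hold and $R<\infty$. Let
\begin{equation}
\label{eq:q}
q=\min\Bigl\{R+d-1,\ \max_{1\leq\rho\leq R}(\rho+\dim\UU_\rho)\Bigr\},
\end{equation}
with $q=0$ if $R=0$.
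Then \eqref{eq:sys} has a linearization of dimension $n+q$ such that $\Psi^u(0)=0$ and
\begin{equation}
\label{eq:form}
\D_x\Psi^u(0)=\begin{pmatrix}I\\0\end{pmatrix},\qquad
A^u=\begin{pmatrix}J^u&\hat B^u\\0&\hat H^u\end{pmatrix}.
\end{equation}
The map $\Psi$ is of class $C^{k,s}$, and $A^u$ is Hurwitz and $C^s$ in $u$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $R=0$ and $s=0$, this gives the conclusion of \cite[Theorem~4]{kms}.
The difficulty in general is that the spaces $E^u$ jump in dimension and do not form a vector bundle.
We first map all of them injectively into one space $\RR^q$, by general position as in Whitney's embedding theorem.
We then choose $A^u$.
Once $A^u$ is fixed, \eqref{eq:lin} is linear in $\Psi^u$, and local solutions can be averaged.

For finite $k$, the hypothesis $R<\infty$ always holds.

\begin{theorem}
\label{thm:count}
Suppose that Assumptions~\ref{as:1}--\ref{as:4} hold with $k<\infty$.
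If $n=1$ or $k=2$, then $R=0$. Otherwise,
\[
R\leq R_*:=\binom{n+k-3}{k-1},\qquad \Nmin\leq n+R_*+d-1.
\]
For $d=1$ and all $n\geq2$, $k\geq3$, there is a polynomial family for which both inequalities are equalities.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:count} and Section~\ref{ex:extremal}.
\end{proof}

\subsubsection*{Related Work}
A single Poincar\'e--Dulac normal form with finitely many resonances becomes linear when its resonant monomials are adjoined as coordinates.
This idea goes back to Lyapunov, Horn, and Dulac; see Gaeta \cite{gaeta} and Gaeta and Walcher \cite{gw}.
Normal forms for local families are due to Brushlinskaya \cite{brush} and to Ilyashenko and Yakovenko \cite{iy}.
For analytic families, these works already yield dimension $n+R(v)$ near one parameter value $v$, and Proposition~\ref{prop:local} is a $C^k$ form of that fact.
Our contribution is the dimension bound over the whole parameter set, together with the lower bounds below.

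One can instead keep dimension $n$ and give up smoothness.
Newhouse \cite{newhouse} treats local $C^{1,\beta}$ linearization and its continuity in parameters.
Kogelbauer and de la Llave \cite{kl} give explicit H\"older regularity for a single resonant analytic contraction with semisimple linear part.
Linearizing embeddings of a single flow are studied in \cite{ka}.
Embeddings that do not depend on an input require restrictive Lie-algebraic conditions \cite{ks}; ours depend on $u$.

%%%%%
\section{Minimal Dimension of the Linearization}
\label{sec:4}

\subsection{Motivation}
A single system can need far fewer than $R$ additional coordinates.
For example, let $p$ be homogeneous of degree $j\geq2$ on $\RR^{n-1}$.
The system $\dot x=-x$, $\dot y=-jy+p(x)$ is linearized by $(x,y,p(x))$, however many monomials $p$ contains.
Lower bounds for a family must therefore use continuity in $u$.

For finite $\kappa\leq k$ and $\varepsilon>0$, define the cone
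\[
\mathcal K_\varepsilon=\{(z_1,z')\in\CC^n\oplus(W'_\kappa\otimes\CC):|z'|<\varepsilon|z_1|\}.
\]

\begin{lemma}
\label{lem:cone}
Let $(\Psi^u,A^u)$ be a linearization near $v$, and define $T^u:W_\kappa\to\RR^N$ by $T^ue_\alpha=\partial_x^\alpha\Psi^u(0)/\alpha!$.
Then
\begin{equation}
\label{eq:intertwine}
T^uC^u=A^uT^u .
\end{equation}
Moreover, there is $\varepsilon>0$ such that, for $u$ near $v$, every eigenvalue of $C^u$ with an eigenvector in $\mathcal K_\varepsilon$ belongs to $\sigma(A^u)$.
\end{lemma}
\begin{proof}
Write $\Psi^u=\Psi^u(0)+T^uZ_\kappa+r$.
Then $r$ and $L_F^ur$ are $o(|x|^\kappa)$, so \eqref{eq:carleman} and \eqref{eq:lin} give \eqref{eq:intertwine}.
The matrix $T^u$ is continuous in $u$, and $T^v|_{\RR^n}=\D_x\Psi^v(0)$ is injective.
Hence $T^u$ vanishes nowhere on $\mathcal K_\varepsilon$ if $\varepsilon$ and $|u-v|$ are small.
By \eqref{eq:intertwine}, it sends eigenvectors in this cone to eigenvectors of $A^u$.
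\end{proof}

\subsection{Lower Bound for Generic Families}
Let $\mathcal P_\kappa$ be the space of real polynomial vector fields of degree at most $\kappa$ that vanish at $0$.
Let $\mathcal G(\kappa,\nu,\varepsilon)\subset\mathcal P_\kappa$ consist of the fields whose Carleman matrix on $W_\kappa$ has at least $\nu$ distinct eigenvalues with eigenvectors in $\mathcal K_\varepsilon$.
The next result shows that a small perturbation brings the eigenvectors of all resonant monomials into the cone simultaneously.
It allows complex eigenvalues, Jordan blocks, and chains of resonances.

\begin{proposition}
\label{prop:dense}
Let the linear part of $p\in\mathcal P_\kappa$ be Hurwitz, satisfy the $\kappa$-spectral spread condition, and have $\rho$ resonant multi-indices.
Then $p$ is in the closure of $\mathcal G(\kappa,n+\rho,\varepsilon)$ for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
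See Appendix~\ref{app:dense}.
\end{proof}

Let $\mathcal R(\kappa,\rho)\subset\mathcal P_\kappa$ consist of the fields whose linear part is Hurwitz and has at least $\rho$ resonant multi-indices with $|m|\leq\kappa$.
The sets $\mathcal R(\kappa,\rho)$ and $\mathcal G(\kappa,\nu,1/j)$, for positive integers $\rho,\nu,j$, are semialgebraic.
For each of them, fix a stratification of $\mathcal P_\kappa$ as in (T3).

\begin{definition}
A family that is $C^\infty$ in $(x,u)$ is \emph{generic} if, for every finite $\kappa$, its Taylor map $\UU\to\mathcal P_\kappa$ at $x=0$ is transverse to all these stratifications.
\end{definition}

These are countably many conditions.
By the transversality theorem \cite{hirsch}, they define a residual set of smooth families with $F^u(0)=0$.
They can be achieved by a perturbation that vanishes at $x=0$, is supported in a small ball around it, and is arbitrarily small in the Whitney topology.
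Such a perturbation preserves Assumptions~\ref{as:1}--\ref{as:4}.

\begin{theorem}
\label{thm:generic}
Let \eqref{eq:sys} be a generic family satisfying Assumptions~\ref{as:1}--\ref{as:4}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $v\in\UU$, the least dimension of a linearization over a sufficiently small neighborhood of $v$ is $n+R(v)$.
\item A linearization over $\UU$ exists if and only if $R<\infty$. In that case
\[
n+R\leq\Nmin\leq n+R+d-1,
\]
and $\Nmin=n$ if and only if $R=0$.
\item If $d=1$, then $R\leq1$ and $\Nmin=n+R$.
If $d=2$ and $R\neq1$, then again $\Nmin=n+R$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

In particular, for a generic family that meets a resonance, the $n$-dimensional conclusion of \cite[Theorem~4]{kms} fails, and additional coordinates are necessary.

%%%%%
\section{Examples}
\label{sec:5}

\subsection{The Worst One-Parameter Family}
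\label{ex:extremal}
Let $n\geq2$, $3\leq k<\infty$, and $K=k-1$.
Take rationally independent $\omega_1,\ldots,\omega_{n-1}\in(0,1)$, and consider
\[
\dot x_i=-(1+\omega_iu^2)x_i,\qquad
\dot y=-Ky+u\sum_{|m|=K}x^m,
\]
where $x\in\RR^{n-1}$. The sum has $R_*$ terms.
Assumptions~\ref{as:1}--\ref{as:4} hold for $\XX=[-1,1]^n$ and $|u|<1/R_*$.

Each member has a polynomial linearization of dimension $n$.
It is linear for $u=0$, and for $u\neq0$ one replaces $y$ by $y+\sum x^m/(u\,m\cdot\omega)$.

The family needs more.
Let $e_y$ and $e_m$ be the basis vectors of $W$ that belong to $y$ and $x^m$, and put $\theta_m=-K-u^2m\cdot\omega$.
For $|m|=K$ we have $C^ue_m=\theta_me_m+ue_y$, and $C^ue_y=-Ke_y$.
Hence $e_y-u(m\cdot\omega)e_m$ is an eigenvector with eigenvalue $\theta_m$, and it tends to $e_y\in\RR^n$ as $u\to0$.
For $u\neq0$, the $\theta_m$ and the $n$ eigenvalues of $J^u$ are pairwise distinct.
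Lemma~\ref{lem:cone} gives $\Nmin\geq n+R_*$.
Since $R(0)=R_*$, both bounds of Theorem~\ref{thm:count} are attained.

\subsection{The Term $d-1$ Is Necessary}
Let $d\geq2$, $\rho\geq d-1$, and $k\geq4$.
Let $\UU$ be a tubular neighborhood of an embedded torus $\mathbb T^{d-1}\subset\RR^d$.
Write its projection onto the torus as $(w_1,\ldots,w_{d-1})$ with $w_j\in\CC$, $|w_j|=1$, and set $w_j=1$ for $j\geq d$.
Take rationally independent $\omega_1,\ldots,\omega_\rho\in(1,4/3)$.
On the unit ball of $\CC^\rho=\RR^n$, consider
\begin{equation}
\label{eq:torus}
\dot x_j=\omega_j\bigl(-2x_j+w_j(u)\bar x_j+\ii|x_j|^2x_j\bigr).
\end{equation}
Here $\frac{d}{dt}|x|^2\leq-2|x|^2$.
Let $\xi_j$ be a square root of $w_j(u)$, placed in the $j$-th factor $\CC$.
Then $\xi_j$ and $\ii\xi_j$ are real eigenvectors of $J^u$ with eigenvalues $-\omega_j$ and $-3\omega_j$.
Thus Assumptions~\ref{as:1}--\ref{as:4} hold, and $R(u)=\rho$ for all $u$.

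Put $\eta_j=\sum_{|\alpha|=3}\xi_j^\alpha e_\alpha$, in real coordinates.
Since \eqref{eq:torus} has no quadratic terms,
\[
C^u\eta_j=-3\omega_j\eta_j+\omega_j(\ii\xi_j).
\]
So the $\eta_j$ span $E^u$, and each pair $\ii\xi_j,\eta_j$ spans a nontrivial Jordan block.
Every eigenvector of $C^u$ in $\RR^n\oplus E^u$ therefore lies in $\RR^n$.
For any linearization, \eqref{eq:intertwine} shows that the kernel of $T^u$ on $\RR^n\oplus E^u$ is invariant.
It contains no eigenvector, so it is zero.

Hence the bundle $\RR^n\oplus E$ over the torus embeds in the trivial bundle of rank $N$.
As $w_j$ goes once around the circle, $\eta_j$ changes sign.
The total Stiefel--Whitney class \cite{ms} of $E$ is thus $\prod_{j<d}(1+t_j)$, where the $t_j$ are the standard generators of $H^1(\mathbb T^{d-1};\mathbb Z_2)$.
This class is its own inverse, because $t_j^2=0$.
A complementary bundle then has the nonzero class $t_1\cdots t_{d-1}$, so its rank is at least $d-1$.
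With Theorem~\ref{thm:main}, we obtain
\[
\Nmin=n+R+d-1 .
\]

The obstruction also occurs when $\UU$ is a disc.
Consider $\dot x=-2x+u\bar x+\ii|x|^2x$ on the unit disc of $\CC$, with $u\in\CC$ and $|u|<6/5$.
Here $R=1$, so dimension three suffices near each parameter value.
The same argument on the circle $|u|=1$ gives $\Nmin=4$.

\subsection{Infinitely Many Resonances}
Let $k=s=\infty$, $\XX=[-\frac12,\frac12]\times[-1,1]$, and
\[
\dot x_1=-x_1,\qquad\dot x_2=-ux_2+\frac{x_1^2}{1-x_1},\qquad u>1 .
\]
Every integer $u\geq2$ is resonant, but $R=1$.
Theorem~\ref{thm:main} gives a linearization of dimension three that is $C^\infty$ in $(x,u)$.

No linearization of any dimension has $A^u$ analytic in $u$.
To see this, fix an integer $m\geq2$ and let $u\neq m$ be close to $m$.
The curve $h(y)=\bigl(y,\sum_{j=2}^my^j/(u-j)\bigr)$ satisfies $-yh'(y)=F^u(h(y))+O(y^{m+1})$.
Hence $[y^m]Z_m(h(y))$ is an eigenvector of $C^u$ with eigenvalue $-m$.
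Its $x_2$-entry is $1/(u-m)$, while its other entries stay bounded as $u\to m$.
By Lemma~\ref{lem:cone}, $\det(A^u+mI)$ vanishes on an interval.
If $A^u$ were analytic, it would vanish for all $u$ and all $m\geq2$, which is impossible.

\subsection{The Spread Inequality Must Be Strict}
For $2\leq k<\infty$, consider the $C^k$ system
\[
\dot x_1=-x_1,\qquad\dot x_2=-kx_2+\frac{x_1^k}{\log(1/|x_1|)}
\]
on $[-\ee^{-1},\ee^{-1}]\times[-1,1]$. It has $\mu_2=k\mu_1$.
Suppose that it has a $C^k$ linearizing embedding of some dimension.
Then a linear combination $g$ of the components has $\D_xg(0)=(0,1)$.
Along the trajectory $x(t)=(\ee^{-t},\ee^{-kt}\log t)$, $t\geq1$, Taylor's formula gives a polynomial $P$ with
\[
\ee^{kt}\bigl(g(x(t))-P(\ee^{-t})\bigr)=\log t+o(1).
\]
The left side is a finite sum of terms $ct^j\ee^{\theta t}$, and such a sum is bounded as $t\to\infty$ if it is $o(t)$.
This is a contradiction.

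%%%%%
\section{Conclusion}
\label{sec:6}
For families with a GES EP that satisfy the spectral spread condition, nonresonance is not needed for a global linearization that is continuous in the parameter.
When $R$ is finite, $R+d-1$ additional coordinates suffice, and some families need all of them.
Generic smooth families need at least $R$.
We have not determined the exact value within this range for generic families with $d\geq3$, or with $d=2$ and $R=1$.
Our models are exact for constant parameters, and time-varying inputs remain a subject for further work.

\appendices
\section{Collection of Proofs}

\subsection{Proof of Proposition~\ref{prop:local}}
\label{app:local}
\begin{proof}
\emph{Subspaces.}
Choose a finite $\kappa\leq k$ and numbers $0<a<\mu_1^v$ and $b>\mu_n^v$ with $\kappa a>b$.
Let $\gamma_v$ bound disjoint closed discs of equal radius, centered at the points of $\sigma(J^v)$.
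Take the radius so small that the discs lie in $\{\re\zeta>-b\}$ and contain no other eigenvalue of $C^v$.

For $u$ near $v$ we have $\mu_1^u>a$, so $\re(m\cdot\lambda^u)<-b$ whenever $|m|\geq\kappa$.
Thus all generalized eigenvectors for eigenvalues in the discs lie in $W_{\kappa-1}$.
On a small neighborhood $\VV_v$, the contour avoids $\sigma(C^u)$ and encloses $\sigma(J^u)$.

Let $P^u$ and $Q^u$ be the projections \eqref{eq:riesz} of $C^u|_{W_\kappa}$ and $H^u|_{W'_\kappa}$ for $\gamma_v$, and let $E_v^u$ be the range of $Q^u$.
These projections are real and $C^s$.
After shrinking $\VV_v$, the image under $Q^u$ of a basis of $E^v$ is a frame. This proves (a).
The matrix $P^u$ is block triangular with diagonal blocks $I$ and $Q^u$, so its range is $\RR^n\oplus E_v^u$.

As $u\to w$, the eigenvalues of $H^u$ inside $\gamma_w$ tend to points of $\sigma(J^w)$.
These points are inside $\gamma_v$ when $w\in\VV_v$. This proves (b).

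\emph{Decay of the flow.}
Take $a<a'<\mu_1^v$.
There are an inner product and a closed ball $\mathbb B\subset\operatorname{int}\XX$ around $0$ such that
\[
\langle\D_xF^u(y)\xi,\xi\rangle\leq-a'|\xi|^2
\]
for $y\in\mathbb B$ and $u$ near $v$.
Choose $t_0$ with $S_{t_0}^v(\XX)\subset\operatorname{int}\mathbb B$.
Then $S_{t_0}^u(x)\in\mathbb B$ for $(x,u)$ in a compact product neighborhood of $\XX\times\{v\}$, and we shrink $\VV_v$ accordingly.
We claim that, uniformly on this neighborhood,
\begin{equation}
\label{eq:decay}
\D_u^j\D_x^iS_t^u(x)=O(\ee^{-at})
\end{equation}
for each finite $i\leq k$ and $j\leq s$.

For $i=j=0$ this follows from the choice of $\mathbb B$.
A derivative $\xi$ of positive order solves a variational equation $\dot\xi=\D_xF^u(S_t^u)\xi+f(t)$.
Each term of $f$ is of one of two kinds.
The first is $(\D_u^jF^u)(S_t^u)$, which is $O(|S_t^u|)$ because $F^u(0)=0$ for all $u$.
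The second is a bounded multilinear map applied to one or more derivatives of $S_t^u$ of lower positive order.
By induction on the order, $f=O(\ee^{-at})$.
The homogeneous equation contracts at rate $a'$ for $t\geq t_0$, so variation of constants proves \eqref{eq:decay}.

\emph{The maps.}
Put $g^u=L_F^uZ_\kappa-C^uZ_\kappa$ and
\begin{equation}
\label{eq:phi}
\Phi_v^u=P^uZ_\kappa+\int_0^\infty\ee^{-tC^u}P^u\,(g^u\circ S_t^u)\,dt .
\end{equation}
The $\kappa$-jet of $g^u$ at $0$ vanishes for all $u$.
Hence $\D_u^j\D_x^lg^u(y)=O(|y|^{\max(\kappa-l,0)})$ for the orders allowed by Assumption~\ref{as:2}.
By the chain rule, a derivative of $g^u\circ S_t^u$ is a sum of such terms, evaluated at $S_t^u$ and applied to $l$ derivatives of $S_t^u$.
By \eqref{eq:decay}, it is $O(\ee^{-\kappa at})$.

Inserting $\ee^{-t\zeta}$ in \eqref{eq:riesz} shows that $\ee^{-tC^u}P^u$ and its $u$-derivatives of order at most $s$ are $O(\ee^{bt})$.
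Since $\kappa a>b$, the integral \eqref{eq:phi} converges uniformly with each required derivative.
So $\Phi_v$ is of class $C^{k,s}$, with values in the range of $P^u$.
The integral and its first derivative vanish at $x=0$, which gives the stated normalization.

The integrand is the $t$-derivative of $\ee^{-tC^u}P^uZ_\kappa\circ S_t^u$.
Therefore $\Phi_v^u$ is the limit of this expression as $t\to\infty$, as in the limit formulas of \cite{sternberg,kr}.
It follows that $\Phi_v^u\circ S_t^u=\ee^{tC^u}\Phi_v^u$, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We begin with a lemma.
For $k=\infty$, each family of linear maps on $W'$ that we construct involves, locally in $u$, only finitely many coordinates.

\begin{lemma}
\label{lem:compress}
Under the hypotheses of Theorem~\ref{thm:main}, there is a $C^s$ family of linear maps $\Pi^u:W'\to\RR^q$ such that $\Pi^u$ is injective on $E^u$ for every $u\in\UU$.
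\end{lemma}
\begin{proof}
We may assume $R\geq1$.
Given a $C^s$ family $\Pi$, call $u$ \emph{good} if $\Pi^u$ is injective on $E^u$, and \emph{bad} otherwise.
Points outside $\UU_1$ are always good.
If $v$ is good, then $\Pi^u$ is injective on $E_v^u\supset E^u$ for $u$ near $v$.
So the good set is open, and a compact set of good points stays good under uniformly small changes of $\Pi$.

\emph{Claim.}
Let $Y$ be closed in $\UU$, and let $q\geq\rho+\dim Y$.
If $R(u)\leq\rho$ at each bad point of $Y$, then $\Pi$ can be changed so that all points of $Y$ are good.

The bad points of $Y$ form a closed subset of $\UU$.
Cover them by open balls $\mathbb B_1,\mathbb B_2,\ldots$ such that the closed balls $\mathbb B_i^*$ of twice the radius are locally finite in $\UU$, and $\mathbb B_i^*\subset\VV_{v_i}$ with $R(v_i)\leq\rho$.
Put $Y_0=Y\setminus\bigcup\mathbb B_i$, $K_i=Y\cap\overline{\mathbb B_i}$, and $Y_i=Y_{i-1}\cup K_i$.
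The set $Y_0$ is good.

Suppose that $Y_{i-1}$ is good.
Let $M^u:\RR^{R(v_i)}\to E_{v_i}^u$ be a $C^s$ frame, and let $(M^u)^+$ be its pseudoinverse.
The noninjective $q\times R(v_i)$ matrices form an algebraic set of codimension $q-R(v_i)+1>\dim Y$.
Approximate $u\mapsto\Pi^uM^u$ on $K_i$ as in (T2).
By the dimension count, almost every translate of the approximation has only injective values.
Smoothing the difference, we get an arbitrarily small smooth matrix function $\Delta^u$, supported in $\mathbb B_i^*$, such that $\Pi^uM^u+\Delta^u$ is injective on $K_i$.

Replace $\Pi^u$ by $\Pi^u+\Delta^u(M^u)^+$.
Then $K_i$ is good.
For small $\Delta$, the compact set $Y_{i-1}\cap\mathbb B_i^*$ stays good, so $Y_i$ is good.
The changes are locally finite, and the claim follows.

If $q$ equals the second term in \eqref{eq:q}, start from $\Pi=0$ and apply the claim to $Y=\UU_\rho$ for $\rho=R,R-1,\ldots,1$.
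At each stage $\UU_{\rho+1}$ is already good, so the claim applies.

Now let $q=R+d-1$.
List the distances from the eigenvalues of $H^u$ to $\sigma(J^u)$, with multiplicity, as $\delta_1(u)\leq\delta_2(u)\leq\cdots$.
There are more than $R$ of them, by Assumption~\ref{as:4}.
Each is continuous; for $k=\infty$ we use that $m\cdot\lambda^u\to\infty$ locally uniformly as $|m|\to\infty$.
The open set $\mathbb O=\{\delta_R<\delta_{R+1}\}$ contains $\UU_R$.

On $\mathbb O$, the $R$ nearest eigenvalues are closed under conjugation and separated from the others.
By \eqref{eq:riesz}, they define a real $C^s$ bundle of rank $R$, whose fiber over $u\in\UU_R$ is $E^u$.
Map this bundle injectively into $\RR^q$ by (T1), and precompose with the orthogonal projection of $W'$ onto the fiber.
Multiply by a smooth cutoff that equals $1$ on $\UU_R$ and has support in $\mathbb O$.
This gives a family on $\UU$ for which $\UU_R$ is good.
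If $R=1$ we are done. Otherwise, apply the claim with $Y=\UU$ and $\rho=R-1$.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\begin{proof}
Take $\Pi$ from Lemma~\ref{lem:compress}, and shrink each $\VV_v$ so that $\Pi^u$ is injective on $E_v^u$.

\emph{An inner product.}
Since $H^v|_{E^v}$ is Hurwitz, there is an inner product on $\RR^q$ for which
\begin{equation}
\label{eq:diss}
\langle\Pi^uH^uz,\Pi^uz\rangle<0
\end{equation}
holds for $u=v$ and $0\neq z\in E^v$.
By continuity, it holds for $u$ near $v$ and $0\neq z\in E_v^u$.
A partition of unity gives inner products $\langle\cdot,\cdot\rangle_u$, smooth in $u$, that satisfy \eqref{eq:diss} on $E^u\setminus\{0\}$ for all $u$.
After shrinking $\VV_v$ again, they satisfy it on $E_v^u\setminus\{0\}$ for $u\in\VV_v$.

\emph{The matrices.}
For $u\in\VV_v$, define $\hat H_v^u$ and $\hat B_v^u$ on $\Pi^uE_v^u$ by
\begin{equation}
\label{eq:match}
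\hat H_v^u\Pi^uz=\Pi^uH^uz,\qquad\hat B_v^u\Pi^uz=B^uz
\end{equation}
for $z\in E_v^u$.
On the orthogonal complement for $\langle\cdot,\cdot\rangle_u$, set $\hat H_v^u=-I$ and $\hat B_v^u=0$.
These matrices are $C^s$, and $\langle\hat H_v^uy,y\rangle_u<0$ for $y\neq0$.

Take a partition of unity $(\chi_i)$ with $\operatorname{supp}\chi_i\subset\VV_{v_i}$, and put
\[
\hat H^u=\sum_i\chi_i(u)\hat H_{v_i}^u,\qquad
\hat B^u=\sum_i\chi_i(u)\hat B_{v_i}^u .
\]
Then $\langle\hat H^uy,y\rangle_u<0$ for $y\neq0$, so the matrix $A^u$ in \eqref{eq:form} is Hurwitz.

Fix $w\in\UU$.
Near $w$, only the finitely many indices with $w\in\operatorname{supp}\chi_i$ contribute.
For each of them, Proposition~\ref{prop:local}(b) gives $E_w^u\subset E_{v_i}^u$ near $w$.
Averaging \eqref{eq:match}, we find a neighborhood $\VV'_w\subset\VV_w$ of $w$ on which
\[
A^u(I\oplus\Pi^u)=(I\oplus\Pi^u)C^u\quad\text{on }\RR^n\oplus E_w^u .
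\]

\emph{The embedding.}
By this identity and Proposition~\ref{prop:local}(c), the map $(I\oplus\Pi^u)\Phi_w^u$ solves \eqref{eq:lin} for $u\in\VV'_w$.
It vanishes at $0$ and has the derivative prescribed in \eqref{eq:form}.
Average these maps with a partition of unity subordinate to $(\VV'_w)$.
Since $L_F^u$ acts only on $x$, the resulting $\Psi^u$ has the same three properties.
It is of class $C^{k,s}$, and it is an embedding by Lemma~\ref{lem:embed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}
\label{app:count}
\begin{proof}
Fix $u$ and put $K=k-1$.
If $m$ is resonant with $m\cdot\lambda=\lambda_j$, then $m\cdot\mu=\mu_j$.
Hence $2\leq|m|\leq K$, $m_n=0$, and $\mu_j\geq2\mu_1$.
This settles the cases $n=1$ and $k=2$.
In the other cases, we inject the resonant multi-indices into the set of multi-indices of degree $K$ with last entry zero, which has $R_*$ elements.

Let $\ell_i=2$ if $\mu_i\geq2\mu_1$, and $\ell_i=1$ otherwise.
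For resonant $m$, put $m^*=(\ell_im_i)_i$.
Then $|m^*|\mu_1\leq m\cdot\mu<k\mu_1$, so $|m^*|\leq K$.
Choose $j=j(m)$ with $m\cdot\lambda=\lambda_j$, taking $j=n$ when possible.
Say that $m$ is of type~I if $j=n$ or $|m^*|=K$, and of type~II otherwise.
With $\mathbf1_i$ the $i$-th unit multi-index, define
\[
f(m)=\begin{cases}
m^*+(K-|m^*|)\mathbf1_1&\text{(type I)},\\
m^*+\mathbf1_j+(K-1-|m^*|)\mathbf1_1&\text{(type II)}.
\end{cases}
\]
Then $f(m)$ has degree $K$ and last entry zero.

Consider the entries of $f(m)$ at the positions with $\ell_i=2$; position $1$ is not among them.
For type~I all are even, and for type~II exactly the $j$-th is odd.
So $f(m)$ determines the type, the entries $m_2,\ldots,m_n$, and, for type~II, the index $j$.
For type~II, the equation $m\cdot\lambda=\lambda_j$ then determines $m_1$.

Suppose that $m$ and $m+c\mathbf1_1$ are both resonant of type~I, with $c>0$.
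Then $|m^*|\leq K-c$, so $j(m)=n$.
This gives $(m+c\mathbf1_1)\cdot\mu>\mu_n$, a contradiction.
Thus $f$ is injective and $R\leq R_*$.
Theorem~\ref{thm:main} gives the bound on $\Nmin$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}
\label{app:dense}
\begin{proof}
\emph{Reduction to normal form.}
Let $\mathfrak m$ be the algebra of complex polynomials without constant term, modulo terms of degree above $\kappa$.
Identify $z\in W_\kappa\otimes\CC$ with the functional $x^\alpha\mapsto z_\alpha$ on $\mathfrak m$.
The Carleman matrix of $p$ then acts by $(Cz)(g)=z(\D_xg\cdot p)$.
The block $z'$ is the restriction of $z$ to $\mathfrak m^2$, and $\CC^n$ is the annihilator of $\mathfrak m^2$.

A real local change of coordinates fixing $0$ acts by linear isomorphisms on $\mathcal P_\kappa$ and $\mathfrak m$, and it preserves $\mathfrak m^2$.
The dual map conjugates the Carleman matrices and preserves $\CC^n$, so it sends a sufficiently narrow cone into $\mathcal K_\varepsilon$.
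The assertion is therefore independent of coordinates.
By the Poincar\'e--Dulac theorem \cite{arnold}, we may assume that $p$ commutes with the field $J_sx$, where $J_s$ is the semisimple part of $J=\D_xp(0)$.

Let $V_\theta\subset\CC^n$, $\theta\in\sigma(J)$, be the eigenspaces of $J_s$.
A polynomial $g$ has \emph{weight} $\theta$ if $\D_xg\cdot J_sx=\theta g$.
Let $\mathcal Q_\theta$ be the space of $V_\theta$-valued polynomials of weight $\theta$ without linear terms.
Their degrees are below $\kappa$ by the spread condition.
The normal form reads $p=Jx+\sum_\theta p_\theta$ with $p_\theta\in\mathcal Q_\theta$.
Below, the constants $c_i>0$ depend only on $J_s$, $\kappa$, and fixed Euclidean norms.

\emph{Splitting the eigenvalues.}
The real matrices commuting with $J_s$ form a vector space that contains $J$.
Its complexification contains matrices with rationally independent eigenvalues.
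So the discriminant of the Carleman matrix of $\tilde Jx$ on $W_\kappa$ is a nonzero polynomial in $\tilde J$ on this space.
Hence the space contains $\tilde J$, arbitrarily near $J$, whose eigenvalues $\tilde\lambda$ make the numbers $m\cdot\tilde\lambda$, $1\leq|m|\leq\kappa$, pairwise distinct.
If $\rho=0$, replacing $J$ by $\tilde J$ finishes the proof, so let $\rho\geq1$.

Label the eigenvalues so that $\tilde\lambda_i$ has a unit eigenvector $\xi_i\in V_{\lambda_i}$.
Put
\[
\delta=\max\{|m\cdot\tilde\lambda-\tilde\lambda_i|:|m|\geq2,\ m\cdot\lambda=\lambda_i\}.
\]
Then $\delta>0$, and $\delta\to0$ as $\tilde J\to J$.

\emph{The eigenvectors.}
Consider $\tilde p=\tilde Jx+\sum_\theta\tilde p_\theta$, with $\tilde p_\theta\in\mathcal Q_\theta$ to be chosen.
Define
\[
h(y)=\sum_i\xi_iy_i+\sum_{m\text{ resonant}}h_my^m,\qquad h_m\in V_{m\cdot\lambda},
\]
where resonance refers to $\lambda$, by the equations
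\begin{equation}
\label{eq:homol}
\bigl((m\cdot\tilde\lambda)I-\tilde J\bigr)h_m=[y^m]\,\tilde p_{m\cdot\lambda}(h(y)).
\end{equation}
The right side involves only the $\xi_i$ and the $h_l$ with $l\leq m$ entrywise and $l\neq m$.
So \eqref{eq:homol} determines $h$ recursively.

We have $h(\ee^{t\operatorname{diag}\lambda}y)=\ee^{tJ_s}h(y)$.
Thus, if $g$ has weight $\theta$, then $g\circ h$ contains only monomials $y^m$ with $m\cdot\lambda=\theta$.
In particular, $\tilde p_\theta\circ h$ contains only resonant monomials, and \eqref{eq:homol} yields
\[
\D_yh(y)\operatorname{diag}(\tilde\lambda)\,y=\tilde p(h(y)).
\]
For resonant $m$, the functional $z_m(g)=[y^m]\,g(h(y))$ therefore satisfies $z_m(\D_xg\cdot\tilde p)=(m\cdot\tilde\lambda)z_m(g)$.
Its first block is $h_m$.
Its second block $z_m'$ is nonzero, because composition with $h$ is an automorphism of $\mathfrak m^2$.
So $z_m$ is an eigenvector of the Carleman matrix of $\tilde p$ with eigenvalue $m\cdot\tilde\lambda$.

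Write $\theta=m\cdot\lambda$.
The block $z_m'$ involves only the $\xi_i$ and the $h_l$ with $l\leq m$, $l\neq m$.
For fixed $\tilde J$ and $\xi_i$, it thus depends only on the $\tilde p_{\theta'}$ with $\re\theta'>\re\theta$.
Equation \eqref{eq:homol} reads $h_m=\Gamma_m\tilde p_\theta$, where
\[
\Gamma_mf=\bigl((m\cdot\tilde\lambda)I-\tilde J\bigr)^{-1}z_m'(f),\qquad f\in\mathcal Q_\theta,
\]
and $z_m'$ acts on each component.

The space $\mathfrak m^2$ is the direct sum of its weight spaces, and $z_m'$ vanishes on those of weight other than $\theta$.
So there is a unit $g\in\mathfrak m^2$ of weight $\theta$ with $|z_m'(g)|\geq c_1|z_m'|$.
Testing $\Gamma_m$ on $f=g\xi_i$ with $\lambda_i=\theta$ gives
\begin{equation}
\label{eq:gamma}
\|\Gamma_m\|\geq c_2|z_m'|/\delta .
\end{equation}

\emph{Choosing the nonlinear terms.}
Fix $\eta>0$, and go through the distinct values of $\re\theta$ in decreasing order.
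At a given value, let $\mathcal Y$ be the space of real vector fields in the sum of the corresponding $\mathcal Q_\theta$.
This sum is invariant under conjugation, so $\mathcal Y$ spans it over $\CC$.
The maps $\Gamma_m$ for which $\re(m\cdot\lambda)$ has this value are fixed by the earlier choices.
Composed with the projections onto $\mathcal Q_{m\cdot\lambda}$, they are real-linear maps on $\mathcal Y$.
They satisfy \eqref{eq:gamma} there, with a constant $c_3$ in place of $c_2$.

For a nonzero linear map $\Gamma$ on $\mathcal Y$, the set $\{f:|\Gamma f|\leq t\|\Gamma\|\}$ lies in a slab of width $2t$.
By comparing volumes, $\rho$ slabs of width $2c_4\eta$ cannot cover a ball of radius $\eta$ if $c_4$ is small.
We can therefore choose the $\mathcal Y$-component of $\tilde p$ within $\eta$ of that of $p$ so that
\[
|h_m|\geq c_3c_4\,\eta\,|z_m'|/\delta
\]
for all these $m$.
At the end, $\tilde p$ is real and this inequality holds for every resonant $m$.

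The constants do not depend on $\tilde J$, so we may take $\tilde J$ within $\eta$ of $J$ and with $\delta<c_3c_4\eta\varepsilon$.
Then all $z_m$ lie in $\mathcal K_\varepsilon$, as do the $n$ eigenvectors $(\xi_i,0)$.
Their $n+\rho$ eigenvalues are distinct, so $\tilde p\in\mathcal G(\kappa,n+\rho,\varepsilon)$.
Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}
\begin{proof}
(i) Proposition~\ref{prop:local} gives the upper bound.
For the lower bound, take a linearization of dimension $N$ near $v$, and a finite $\kappa\leq k$ with $\mu_n^v<\kappa\mu_1^v$.
Choose $\varepsilon=1/j$ as in Lemma~\ref{lem:cone}.
Put $\mathcal G=\mathcal G(\kappa,n+R(v),\varepsilon)$, and let $f:\UU\to\mathcal P_\kappa$ be the Taylor map.
By Proposition~\ref{prop:dense}, $f(v)$ is in the closure of $\mathcal G$.
We show that $f(u)\in\mathcal G$ for some $u$ arbitrarily near $v$, a standard consequence of transversality (cf.\ \cite{mather}).

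By Sard's theorem, there are arbitrarily small closed balls $\mathbb B$ around $v$ such that $f|_{\partial\mathbb B}$ is also transverse to each stratum $\Sigma$ chosen for $\mathcal G$.
Stratify $\mathbb B\times\mathcal P_\kappa$ by the sets $\operatorname{int}\mathbb B\times\Sigma$ and $\partial\mathbb B\times\Sigma$.
The map $\pi(u,p)=p-f(u)$ is proper on this set.
By transversality, it is submersive on each stratum at the points of $\pi^{-1}(0)$.
By properness and Whitney's condition (a), the same holds over a neighborhood of $0$.

By (T3), all fibers of $\pi$ near $0$ meet the same strata.
Some fibers arbitrarily near $0$ meet $\{v\}\times\mathcal G$.
Hence $\pi^{-1}(0)$ meets $\mathbb B\times\mathcal G$, that is, $f(u)\in\mathcal G$ for some $u\in\mathbb B$.
For small $\mathbb B$, Lemma~\ref{lem:cone} shows that $A^u$ has at least $n+R(v)$ distinct eigenvalues.
Thus $N\geq n+R(v)$.

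(ii) This follows from (i) and Theorem~\ref{thm:main}.

(iii) For a Hurwitz matrix, a resonance $m\cdot\lambda=\lambda_j$ has $m_j=0$.
The vector $m-\mathbf1_j$ then has a positive sum of entries and exactly one negative entry, equal to $-1$.
Two such vectors are proportional only if they come from the same $m$ and $j$.
So, for $\rho=1,2$, the eigenvalue vectors of fields in $\mathcal R(\kappa,\rho)$ lie in finitely many linear subspaces of $\CC^n$ of codimension $\rho$.

Their characteristic polynomials thus lie in a complex algebraic set of dimension at most $n-\rho$.
The complex matrices with a given characteristic polynomial form finitely many conjugacy classes, each of dimension at most $n^2-n$.
Hence the linear parts lie in a complex algebraic set of dimension at most $n^2-\rho$, whose real points have real dimension at most $n^2-\rho$.
Therefore $\mathcal R(\kappa,\rho)$ has codimension at least $\rho$ for $\rho=1,2$.

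By transversality, $\UU_\rho$ lies in countably many submanifolds of codimension at least $\rho$, for $\rho=1,2$.
If $d=1$, then $\UU_2$ is empty, so $R\leq1$, and (ii) gives $\Nmin=n+R$.
If $d=2$, the countable sum theorem \cite{hw} gives $\dim\UU_1\leq1$ and $\dim\UU_\rho\leq0$ for $\rho\geq2$.
For $2\leq R<\infty$, \eqref{eq:q} then gives $q=R$, so $\Nmin=n+R$.
The cases $R=0$ and $R=\infty$ are contained in (ii).
\end{proof}

\end{document}
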